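# A Short Proof of the Finite Surveillance Horizon in Optimal Stopping Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the optimal stopping security games of An, Brown, Vorobeychik, and Tambe, an attacker holds a Dirichlet prior over the defender's mixed strategy and pays a fixed positive cost for each observation he makes before attacking. Their main theorem states that his infinite horizon decision problem is equivalent to a finite state MDP, with an explicit bound on the number of observations. We prove this theorem, under the same assumptions, from one application of convexity. The proof compares attacking now directly with attacking after any further sequence of observations. It needs no tracking of best targets, no case analysis, and no passage from one-step lookahead to general policies. The horizon it gives is never longer than the original one, and is shorter in some games.

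**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Security, Theory

**Keywords:** Security Games, Surveillance, Optimal Stopping, Convexity

## 1. INTRODUCTION

A defender who cannot guard every target randomizes her deployments, and an attacker watches those deployments to find a weak point. Stackelberg security games [6] model this interaction under the idealization that the attacker learns the randomized strategy exactly. An *et al.* [1] replace it with a Bayesian attacker who pays for each observation and chooses when to stop. Their algorithms rest on the fact that he stops within a bounded number of observations (Lemma 2 and Theorem 3 of [1]). This fact depends on the form of the prior: with a two-point prior, optimal sampling can last arbitrarily long [5, Example 3].

The argument in [1] has two stages. The first bounds the gain from a single observation. It follows the best target before and after that observation through a chain of inequalities, and distinguishes whether the observed deployment covers the new best target. The second stage, stated there without proof, passes from one observation to arbitrary policies. It can be completed by summing the one-step bounds, or by the monotone case method of Chow and Robbins [2]. Truncation of Bayes sequential procedures is a classical subject; see Ray [7]. The closest result we know outside security games is due to Hay *et al.* [5, Theorems 9 and 10], who bound the number of samples taken from one Bernoulli arm that competes with a known alternative. They also work in two stages, first analyzing the one-step policy and then transferring its stopping behavior to the optimal policy.

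We replace both stages by one inequality. Its ingredients are standard: the value of a best decision is convex in the belief [3], and a conjugate posterior mean is a weighted average of the prior mean and the sample mean [4]. The idea of bounding the value of a whole batch of samples in proportion to its size, and cancelling that size against the cost, appears in a heuristic stopping criterion of Hay *et al.* [5, Theorem 17 and Section 6.1].

This paper makes two contributions to the model of [1]. (1) We give a short, self-contained proof of the finite horizon theorem, including its explicit bound. (2) The same proof replaces the payoff constant in that bound by one that is never larger. For games with identical targets, no scheduling constraints, and a uniform prior, we show that the resulting threshold is exact at the states where all deployments have been seen equally often.

## 2. STACKELBERG SECURITY GAMES

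There are $n$ targets. The defender's pure strategies form a nonempty set $\mathcal A\subseteq\{0,1\}^n$, where $A_i=1$ means that $A$ covers target $i$. This allows arbitrary scheduling constraints. Let $\mathcal S$ be the simplex of mixed strategies. Under $\mathbf x\in\mathcal S$, target $i$ is covered with probability $c_i(\mathbf x)=\sum_A x_AA_i$.

An attack on $i$ pays the attacker $P_i^a$ if $i$ is covered, and $R_i^a\ge P_i^a$ otherwise. His best attack against $\mathbf x$ is therefore worth

$$u(\mathbf x)=\max_i\big\{c_i(\mathbf x)P_i^a+(1-c_i(\mathbf x))R_i^a\big\}.$$

As a maximum of affine functions, $u$ is convex. The bound in [1] is stated in terms of $M=\max_i(R_i^a-P_i^a)$. We use instead

$$D=\max_{\mathcal S}u-\min_{\mathcal S}u .$$

We have $D\le M$, because $\max_iP_i^a\le u\le\max_iR_i^a\le\max_iP_i^a+M$.

## 3. OPTIMAL STOPPING SECURITY GAMES

We recall the model of [1]. The attacker observes independent draws from the defender's mixed strategy, at a cost of $\lambda>0$ each. His state is an *observation vector* $\mathbf o\in\mathbb Z_{\ge0}^{\mathcal A}$, which counts how often each pure strategy has appeared. Its length is $\Delta(\mathbf o)=\sum_Ao_A$.

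His prior is Dirichlet, with density proportional to $\prod_Ax_A^{\alpha_A}$, where every $\alpha_A>-1$. Write $K=\sum_A\alpha_A+|\mathcal A|>0$. The posterior mean $\mathbf p(\mathbf o)\in\mathcal S$ is given by

$$p_A(\mathbf o)=\frac{\alpha_A+1+o_A}{K+\Delta(\mathbf o)}.\tag{1}$$

At state $\mathbf o$ he may observe again, seeing $A$ with probability $p_A(\mathbf o)$. Alternatively, he may end the game by attacking his best target, for a net payoff of

$$W(\mathbf o)=u(\mathbf p(\mathbf o))-\lambda\Delta(\mathbf o).$$

A run on which he never attacks incurs unbounded cost and has payoff $-\infty$. These rules define his MDP. Its value $V(\mathbf o)$ is the supremum of the expected payoff from $\mathbf o$ over all policies, which may be randomized and history dependent. The expectations are defined because $W$ is bounded above. Ties are broken in favor of attacking, so he attacks exactly when $V(\mathbf o)=W(\mathbf o)$.

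## 4. ATTACKER'S DECISION PROBLEM

Late in the surveillance phase, new observations make up only a small share of the posterior mean. By convexity, they can earn at most that share of $D$, which is eventually too little to pay for them. Define

$$H=\max\big\{0,\ \lceil D/\lambda-K-1\rceil\big\}.$$

**LEMMA 1.** *If $\Delta(\mathbf o)\ge H$, then $W(\mathbf o+\mathbf e)\le W(\mathbf o)$ for every observation vector $\mathbf e$.*

PROOF. Let $N=K+\Delta(\mathbf o)$, so that $N+1\ge D/\lambda$. We may assume that $k=\Delta(\mathbf e)\ge1$. Then $\mathbf e/k\in\mathcal S$, and (1) gives

$$\mathbf p(\mathbf o+\mathbf e)=\frac{N}{N+k}\,\mathbf p(\mathbf o)+\frac{k}{N+k}\,\frac{\mathbf e}{k}.$$

Since $u$ is convex,

$$u(\mathbf p(\mathbf o+\mathbf e))-u(\mathbf p(\mathbf o))\ \le\ \frac{k}{N+k}\Big(u(\mathbf e/k)-u(\mathbf p(\mathbf o))\Big)\ \le\ \frac{kD}{N+1}\ \le\ \lambda k.\qquad\square$$

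The lemma covers every possible continuation, so the theorem follows by comparing payoffs run by run. Call the *truncated MDP* the one that keeps only the finitely many states of length at most $H$ and requires an attack at length $H$.

**THEOREM 2.** *In the model of Section 3, $V(\mathbf o)=W(\mathbf o)$ whenever $\Delta(\mathbf o)\ge H$. The infinite horizon MDP is equivalent to the truncated MDP: the two have the same value, and hence the same attack decision, at every state of length at most $H$.*

PROOF. By Lemma 1, no run from a state $\mathbf o$ of length at least $H$ pays more than $W(\mathbf o)$, and attacking at once pays $W(\mathbf o)$. This proves the first claim.

Now start from a state of length at most $H$, and modify any policy so that it attacks on reaching length $H$. By Lemma 1, its payoff decreases on no run. The modified policy belongs to the truncated MDP, and every policy of the truncated MDP is available in the original one. The values therefore agree. $\square$

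Since $D\le M$, every state with

$$\Delta(\mathbf o)>\frac M\lambda-\sum_A\alpha_A-|\mathcal A|-1$$

has length at least $H$. Theorem 2 thus contains both Lemma 2 and Theorem 3 of [1].

## 5. COMPUTING AN OPTIMAL ATTACKER POLICY

The proof is complete, and this section only examines the horizon it produces. By Theorem 2, backward induction can start at length $H$ and visits $\binom{H+|\mathcal A|}{|\mathcal A|}$ states. The constant $D$ is readily computed: $u$ attains its maximum at a pure strategy, and minimizing $u$ is a linear program. The next result shows that $D$ can be much smaller than $M$, and that the argument loses nothing at certain states.

**PROPOSITION 3.** *Let $1\le m<n$, and let $\mathcal A$ consist of all ways to cover exactly $m$ targets. Suppose that all targets have the same attacker payoffs $R>P$, and that every $\alpha_A=0$. Then $D=Mm/n$. At a state $\mathbf o$ whose entries are all equal, the attacker attacks if and only if $\Delta(\mathbf o)\ge H$.*

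PROOF. Here $u(\mathbf x)=R-M\min_ic_i(\mathbf x)$. The coverages sum to $m$, so their minimum lies in $[0,m/n]$. It is $0$ at a pure strategy and $m/n$ at the uniform strategy. Hence $D=Mm/n$.

Theorem 2 gives the "if" direction. Suppose that $\Delta(\mathbf o)<H$, and let $N=K+\Delta(\mathbf o)$, so that $N+1<D/\lambda$. At $\mathbf o$, every target has estimated coverage $m/n$. Any next observation leaves some target uncovered, and lowers its estimated coverage to $\frac mn\cdot\frac N{N+1}$. Observing once and then attacking therefore improves on $W(\mathbf o)$ by at least $D/(N+1)-\lambda>0$. $\square$

The proposition concerns the decision at the given states. It does not assert that optimal play from the initial state reaches them.

As an example, take five identical targets, one resource, a uniform prior, $M=10$, and $\lambda=0.2$. Plain backward induction in [1] starts at length $\lfloor M/\lambda-K-1\rfloor+1=45$ and has $\binom{50}{5}=2{,}118{,}760$ states. Here $D=2$ and $H=4$, which leaves $\binom95=126$ states.

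## 6. CONCLUSIONS

For an attacker with a Dirichlet prior and a fixed positive observation cost, the finite horizon theorem of [1] follows from one convexity inequality. From length $H$ on, no sequence of further observations raises the value of the best attack by more than it costs. The argument uses nothing about the security game except that $u$ is convex and has a range of width $D$, and it yields the original bound with $D\le M$ in place of $M$.

## 7. REFERENCES

[1] B. An, M. Brown, Y. Vorobeychik, and M. Tambe. Security games with surveillance cost and optimal timing of attack execution. In *AAMAS*, 2013.

[2] Y. S. Chow and H. Robbins. A martingale system theorem and applications. In *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 93–104, 1961.

[3] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33(2):404–419, 1962.

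[4] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7(2):269–281, 1979.

[5] N. Hay, S. Russell, D. Tolpin, and S. E. Shimony. Selecting computations: Theory and applications. In *UAI*, 2012. arXiv:1207.5879.

[6] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, M. Tambe, and F. Ordóñez. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, pages 689–696, 2009.

[7] S. N. Ray. Bounds on the maximum sample size of a Bayes sequential procedure. *Annals of Mathematical Statistics*, 36(3):859–878, 1965.
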